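# Optimal rates for weak periodic vector autoregressions without fourth moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately a periodic vector autoregression can be estimated when its innovations are only uncorrelated and strongly mixing, with a moment of order $r>2$. Under polynomial mixing, least squares is minimax, and the usual trade-off between moments and mixing marks the limit of root-$N$ estimation by any method. Under geometric mixing with $r<4$, each characteristic root has its own minimax rate, which we obtain up to constant factors. For persistent roots, least squares is suboptimal by a power of $N$. For $r<3$, the optimal exponent is a discontinuous function of the root. A single estimator, based on lags of order $\log N$, attains all these rates. For persistent models we also construct chi-squared Wald tests that need no fourth moment.

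## 1. Introduction

Periodic vector autoregressive (PVAR) models describe series whose dynamics change with the season. Ursu and Duchesne (2009) studied their least squares (LS) estimation under independent innovations. A model is called *weak* when its innovations are only uncorrelated, which allows for conditional heteroscedasticity and for linear representations of nonlinear processes. LS theory was developed for weak ARMA models by Francq and Zakoïan (1998), and for their periodic versions by Francq, Roy and Saidi (2011). Boubacar Maïnassara and Ursu (2024) obtained root-$N$ normality and Wald tests for weak PVAR models, assuming that the noise and its mixing coefficients satisfy

$$\mathbb E|\epsilon_t|^{4+2\kappa}<\infty,\qquad \sum_k\alpha(k)^{\kappa/(2+\kappa)}<\infty\quad\text{for some }\kappa>0. \tag{1}$$

Their application is to stock returns, for which a finite fourth moment is doubtful (Cont, 2001). It is therefore natural to ask whether (1) reflects a weakness of least squares or a limit of the model, and what can be achieved without it.

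Without fourth moments, sample autocorrelations and LS estimators can converge slowly (Davis and Mikosch, 1998; Zhang and Ling, 2015). Weighting restores the root-$N$ rate when the errors have zero conditional mean or median (Ling, 2007; Zhu and Ling, 2015). This remedy is unavailable in a weak model, where the noise is orthogonal only to *linear* functions of the past. When the observed series is itself mixing, Wang and Tsay (2023) obtain rates of order $N^{-(1-2/r)}$, up to logarithms, from robust autocovariances. This is also the optimal rate for the mean of a variable with $r/2$ moments (Devroye et al., 2016), so one might expect it to be the final answer.

We show that it is not. Condition (1) places the mixing assumption on the noise, and the series may have a longer memory than the noise. The gap between the two identifies the parameter through bounded functions of the data. We determine when this happens and how much it gains. To our knowledge, the results are new even for the scalar AR(1) model.

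Section 2 presents the model. The optimal rates are given in Section 3, whose Theorem 3.2 is the main result. Section 4 treats an unknown mixing rate, Section 5 deals with tests, and Section 6 concludes. All proofs are in the Appendix.

## 2. Weak periodic vector autoregressive models

Consider the $d$-dimensional model of period $s$ and order $p$,

$$Y_{ns+\nu}=B(\nu)X_n(\nu)+\epsilon_{ns+\nu},\qquad \nu=1,\dots,s, \tag{2}$$

where $X_n(\nu)=(Y_{ns+\nu-1}^\top,\dots,Y_{ns+\nu-p}^\top)^\top\in\mathbb R^m$ and $m=dp$. The parameter is $B=(B(1),\dots,B(s))$, and we observe $Y_{1-p},\dots,Y_{Ns}$. Euclidean norms are written $|\cdot|$ and $L^u$ norms $\|\cdot\|_u$.

Let $A(\nu)$ be the companion matrix of $B(\nu)$, extended periodically in $\nu$, and let $E=(I_d,0,\dots,0)^\top$. Then $X_n(\nu+1)=A(\nu)X_n(\nu)+E\epsilon_{ns+\nu}$. Over a full cycle,

$$X_n(\nu)=F(\nu)X_{n-1}(\nu)+e_n(\nu),\qquad F(\nu)=A(\nu+s-1)\cdots A(\nu). \tag{3}$$

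Here $e_n(\nu)$ is a linear function of $\epsilon_{(n-1)s+\nu},\dots,\epsilon_{ns+\nu-1}$. The matrices $F(\nu)$ share one characteristic polynomial. Its roots are the Floquet *multipliers* of $B$. For $s=1$ they are the usual autoregressive roots.

Put $\epsilon_n^*=(\epsilon_{ns+s}^\top,\dots,\epsilon_{ns+1}^\top)^\top$, and let $\alpha(k)$ be the strong mixing coefficients of $(\epsilon_n^*)$. Fix $r>2$, a constant $K$ and a sequence $\bar\alpha(k)$. We assume the following.

- **(A0)** The $\epsilon_t$ are centred and uncorrelated, and $\operatorname{Var}(\epsilon_t)\ge K^{-1}I_d$.
- **(A1)** All multipliers have modulus less than one, and $Y$ is the causal solution of (2).
- **(A2)** The process $(\epsilon_n^*)$ is strictly stationary.
- **(A3)** $\mathbb E|\epsilon_n^*|^r\le K$, and $\alpha(k)\le K\bar\alpha(k)$ for $k\geq1$.

Throughout, we write

$$b=1-2/r,\qquad \delta_N=(N^{-1}\log N)^b .$$

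Fix $B^\circ$ satisfying (A1). Let $\mathcal P_N$ be the set of laws satisfying (A0)–(A3) with $|B-B^\circ|\le1/\log N$. The symbol $O_{\mathcal P}$ means $O_{\mathbb P}$ uniformly over $\mathcal P_N$.

We call $\rho_N$ the *minimax rate* for a quantity $g(B)$ if some estimator has error $O_{\mathcal P}(\rho_N)$ and, for some $c>0$ and all large $N$,

$$\inf_{\hat g}\ \sup_{\mathbb P\in\mathcal P_N}\mathbb P\{|\hat g-g(B)|\ge c\rho_N\}\ge 1/4 .$$

The infimum is over all estimators. The upper bounds below hold for every $K$. The lower bounds hold once $K$ exceeds a constant depending on $B^\circ$, $r$ and $\bar\alpha$, and we assume that it does.

## 3. Optimal rates of estimation

### 3.1. Least squares estimators

The LS estimator is

$$\tilde B(\nu)=\Big\{\sum_{n=0}^{N-1}Y_{ns+\nu}X_n(\nu)^\top\Big\}\Big\{\sum_{n=0}^{N-1}X_n(\nu)X_n(\nu)^\top\Big\}^{-1}.$$

**Theorem 3.1.**

*(i) Let $\bar\alpha(k)=k^{-a}$, with $a>1$ and $a(1-4/r)\ne1$. The minimax rate for $B$ is $N^{-\min\{1/2,\ ab/(a+1)\}}$, and $\tilde B$ attains it.*

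*(ii) Let $\bar\alpha(k)=\lambda^k$, with $0<\lambda<1$, and let $2<r\le4$. Then $\tilde B-B=O_{\mathcal P}(\delta_N)$. Moreover, $\sup_{\mathcal P_N}\mathbb P(|\tilde B-B|\ge c\delta_N)\ge1/4$ for some $c>0$ and all large $N$.*

**Remark 3.1.** The rate in (i) is $N^{-1/2}$ exactly when $a(1-4/r)>1$. With $r=4+2\kappa$, this is condition (1). On the polynomial scale, and away from the boundary, no estimator can dispense with that condition. The corresponding sharpness for the central limit theorem is due to Doukhan, Massart and Rio (1994).

### 3.2. Estimation from remote lags

Now let $\bar\alpha(k)=\lambda^k$ and $2<r\le4$. Each season is treated separately, so we drop $\nu$. For a candidate value $B'$ of $B(\nu)$, the residual is $\epsilon_n(B')=Y_{ns+\nu}-B'X_n$. Define

$$\hat S_k(B')=\sup_{|q|\le1,\ |\tau|\le1}\Big|\widehat{\operatorname{cov}}\Big\{\sin\Big(\sum_{j=0}^{m-1}q_j^\top\epsilon_{n+k+j}(B')\Big),\ \sin(\tau^\top X_n)\Big\}\Big|. \tag{4}$$

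Here $q=(q_0,\dots,q_{m-1})\in\mathbb R^{dm}$, $\tau\in\mathbb R^m$, and $\widehat{\operatorname{cov}}$ is the sample covariance over $0\le n\le N-k-m$.

At the true parameter, every finite filter of the residuals forgets the past at rate $\lambda^k$. At a wrong parameter, the residuals inherit some of the memory of $Y$. The supremum over $q$ allows each multiplier to be examined separately. Delayed instruments (Stoica, Söderström and Friedlander, 1985) and trigonometric measures of serial dependence (Hong, 1999) are classical. In (4), however, the instruments are in general invalid at every finite lag, and their bias must be balanced against their strength.

Put $k_N=\lceil\log N/\{2\log(1/\lambda)\}\rceil$, so that $\lambda^{k_N}\asymp N^{-1/2}$. Let $\hat B(\nu)$ be a measurable minimizer of

$$\delta_N^{-1}|B'-\tilde B(\nu)|+N^{1/2}\hat S_{k_N}(B')\qquad\text{over }|B'-\tilde B(\nu)|\le1. \tag{5}$$

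This estimator depends on $r$ and $\lambda$, but not on $K$ or $B^\circ$. For $0\le x<1$, set

$$\rho_N(x)=\begin{cases}\delta_N,&x\le\lambda^b,\\[3pt] \min\Big\{\delta_N,\ N^{-\frac12\left(1-\frac{\log x}{\log\lambda}\right)}\Big\},&x>\lambda^b.\end{cases}$$

A simple multiplier $\mu^\circ$ of $B^\circ$ extends to a smooth function $\mu(B)$ near $B^\circ$.

**Theorem 3.2.** *Let $\bar\alpha(k)=\lambda^k$ and $2<r\le4$.*

*(i) Let $\mu^\circ\neq0$ be a simple multiplier of $B^\circ$, real or complex, with $|\mu^\circ|\ne\lambda^b$. Whatever the other multipliers are, the minimax rate for $\mu(B)$ is $\rho_N(|\mu^\circ|)$, and $\mu(\hat B)$ attains it.*

*(ii) Suppose that the multipliers of $B^\circ$ are simple and that their smallest modulus $\mu_{\min}$ differs from $\lambda^b$. Then the minimax rate for $B$ is $\rho_N(\mu_{\min})$, and $\hat B$ attains it.*

**Remark 3.2.** The rate $\rho_N(x)$ improves on the LS rate by a power of $N$ exactly when

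$$x>\lambda^{\min\{1-2/r,\ 4/r-1\}}.$$

For $3\le r<4$, the exponent is continuous in $x$. For $2<r<3$, it jumps from $1-2/r$ to $1/r$ as $x$ crosses $\lambda^b$.

**Remark 3.3.** The threshold $\lambda^b$ has a simple meaning. A process with $r$ moments and mixing rate $\lambda^k$ has autocovariances $O(\lambda^{bk})$. Memory that decays faster than this can be carried entirely by rare large values, which bounded functions miss. Memory that decays more slowly cannot be hidden in this way. In particular, the faster rates never appear if $Y$ itself is assumed to mix at rate $\lambda^k$.

### 3.3. Example

For $d=p=1$, the only multiplier is $\mu=B(1)\cdots B(s)$. The table gives the exponent of $1/N$ in the minimax rate for $B$ when $\lambda=1/2$.

| | LS | $\mu=0.50$ | $\mu=0.85$ | $\mu=0.90$ | $\mu=0.95$ |
|---|---|---|---|---|---|
| $r=2.5$ | 0.200 | 0.200 | 0.200 | 0.424 | 0.463 |
| $r=3$ | 0.333 | 0.333 | 0.383 | 0.424 | 0.463 |
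| $r=3.5$ | 0.429 | 0.429 | 0.429 | 0.429 | 0.463 |

In the first row, the exponent doubles at $\mu=2^{-1/5}\approx0.871$.

## 4. Choosing the lag when the mixing rate is unknown

The lag can be selected by a rule in the spirit of Lepski (1990). Call a pair $(k,B')$, with $1\le k\le\log^2N$, *admissible* if

$$|B'-\tilde B(\nu)|\le\delta_N\log N\qquad\text{and}\qquad\max_{k\le j\le\log^2N}\hat S_j(B')\le N^{-1/2}\log^3N .$$

Take $\bar B(\nu)$ from an admissible pair with the smallest $k$. If there is no such pair, put $\bar B(\nu)=\tilde B(\nu)$. This estimator does not use $\lambda$.

**Theorem 4.1.** *For every $\lambda\in(0,1)$, the upper bounds of Theorem 3.2 hold for $\bar B$ with an additional factor $\log^3N$.*

Thus, if the noise is finitely dependent, $\bar B$ estimates every simple nonzero multiplier at rate $N^{-1/2+o(1)}$, however close $r$ is to $2$.

## 5. Testing linear restrictions about the parameter

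Fix a season, and let $\psi(x)=T\sin(x/T)$ act coordinatewise, where $T\geq1$ is a constant. Let $\check B$ minimize $|\hat M(B')|$ over $|B'-\tilde B(\nu)|\le1$, where

$$\hat M(B')=\widehat{\operatorname{cov}}\{\psi(\epsilon_{n+k}(B')),\psi(X_n)\}\in\mathbb R^{d\times m}.$$

The variance estimator uses the LS residuals $\tilde\epsilon_n$ and three matrices:

- $\hat J$ is diagonal, with entries the sample means of the coordinates of $\cos(\tilde\epsilon_n/T)$;
- $\hat C=\widehat{\operatorname{cov}}\{X_{n+k},\psi(X_n)\}$;
- $\hat V=\sum_{|j|\le\log N}\hat\Gamma_j^X\otimes\hat\Gamma_j^\epsilon$, where $\hat\Gamma_j^X$ and $\hat\Gamma_j^\epsilon$ are the sample autocovariance matrices of $\psi(X_n)$ and $\psi(\tilde\epsilon_n)$.

Put $\hat\Theta=(\hat C^\top\otimes\hat J)^{-1}\hat V(\hat C\otimes\hat J)^{-1}$.

**Theorem 5.1.** *Consider a fixed law satisfying (A0)–(A3) with $r>2$ and $\bar\alpha(k)=\lambda^k$. Suppose that all multipliers have modulus greater than $\lambda^b$, and that $k=k(N)$ satisfies*

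$$N^{1/2}\lambda^k\to0,\qquad k\,|F(\nu)^{-k}|^2/N\to0. \tag{6}$$

*Then, for every sufficiently large $T$, the matrix $\hat V$ converges in probability to a nonsingular matrix $V$, and*

$$N^{1/2}\operatorname{vec}\big[\hat J\{\check B-B(\nu)\}\hat C\big]\xrightarrow{d}\mathcal N(0,V).$$

*Under $H_0:R\operatorname{vec}B(\nu)=r_0$, where $R$ has full row rank $s_0$,*

$$N(R\operatorname{vec}\check B-r_0)^\top(R\hat\Theta R^\top)^{-1}(R\operatorname{vec}\check B-r_0)\xrightarrow{d}\chi^2_{s_0}.$$

**Remark 5.1.** Condition (6) holds whenever $k-k_N\to\infty$ and $k/k_N\to1$. Suppose that the multipliers are simple and that $\mu_{\min}$ lies in the range of Remark 3.2. If $k-k_N$ grows slowly enough, $\check B$ then misses the minimax rate only by an arbitrarily slowly diverging factor.

## 6. Conclusions

Under polynomial mixing, condition (1) describes a limit of the weak PVAR model itself. The same is true of the fourth moment under geometric mixing when the multipliers are close to zero, as they are for daily returns. For persistent series the conclusion changes: remote lags improve on least squares by a power of $N$, and they restore chi-squared inference.

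We have not treated the critical cases $|\mu|=\lambda^b$ and $a(1-4/r)=1$, or adaptation to $r$. The results are asymptotic, and the practical choice of $T$ and $k$ in Section 5 remains to be studied.

## Appendix: Proofs of the main results

The constants $C$, $c>0$ and $\gamma\in(0,1)$ may change from line to line. They are uniform over $\mathcal P_N$ for large $N$. We use three standard facts.

- **(F1)** If the mixing coefficient between $U$ and $U'$ is at most $\alpha$, then $|\operatorname{cov}(U,U')|\le C\alpha^{1-2/u}\|U\|_u\|U'\|_u$ for $2<u\le\infty$ (Davydov, 1968).
- **(F2)** The mixing coefficient of a sum of two independent processes is at most the sum of their coefficients (Bradley, 2005, Theorem 5.1).
- **(F3)** For a Gaussian process, $\alpha(k)$ is at most the largest correlation between a linear combination of its values up to time $0$ and one of its values from time $k$ on (Kolmogorov and Rozanov, 1960).

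By (A1), $X_n$ is a causal linear filter of $\epsilon^*$ with geometrically decreasing coefficients. It is a unit triangular transform of the last $p$ innovations plus a term uncorrelated with them. Hence $\Omega=\operatorname{Var}(X_n)\ge cI_m$. When a season is fixed, we write $\epsilon_n$ for $\epsilon_{ns+\nu}$ and $B$ for $B(\nu)$.

### A.1. Upper bounds in Theorem 3.1

This is a standard truncation argument. Put $\ell=\lceil N^{1/(a+1)}\rceil$ in case (i) and $\ell=2k_N$ in case (ii), and let $y=\ell/N$. In both cases $\sum_{h>\ell}\bar\alpha(h)\le C\ell y$.

Let $\xi_n$ be the product of a coordinate of $\epsilon_n^*$ and a coordinate of $\epsilon_{n-j}^*$. Then $\|\xi_n\|_{r/2}\le C$, so clipping $\xi_n$ at $\pm y^{-2/r}$ changes it by at most $Cy^b$ in $L^1$.

By (F1), the absolute autocovariances of the clipped sequence at lags beyond $\ell+j$ sum to at most $C\ell y^{1-4/r}$. If $r\le4$, each remaining autocovariance is at most $Cy^{1-4/r}$. If $r>4$, then by (F1) the remaining ones sum to at most

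$$C\Big(1+j+\sum_{h=1}^{\ell}h^{-a(1-4/r)}\Big)\le C(1+j+\ell y^{1-4/r}).$$

Since $\ell y^{1-4/r}/N=y^{2b}$, we obtain

$$\mathbb E\Big|N^{-1}\sum_n(\xi_n-\mathbb E\xi_n)\Big|\le C(1+j)(y^b+N^{-1/2}).$$

Summing against the filter coefficients shows that $N^{-1}\sum\epsilon_nX_n^\top$ and $N^{-1}\sum X_nX_n^\top-\Omega$ are both $O_{\mathcal P}(y^b+N^{-1/2})$. Hence so is $\tilde B-B$. ∎

### A.2. Upper bounds in Theorem 3.2, and proof of Theorem 4.1

**⋄ Step 1: uniform convergence of bounded covariances.**

Let $W_n$ collect $X_{n+j}$ and $Y_{(n+j)s+\nu}$ for $0\le j<m$. For $\theta=(\theta_1,\theta_2)$ in a fixed bounded set, put

$$\mathbb G_k(\theta)=N^{1/2}(\widehat{\operatorname{cov}}-\operatorname{cov})\{\sin(\theta_1^\top W_{n+k}),\sin(\theta_2^\top X_n)\}.$$

**Lemma A.1.** *Uniformly in $1\le k\le\log^2N$,*

$$\mathbb E\sup_\theta|\mathbb G_k(\theta)|\le C,\qquad \mathbb E\sup_{|\theta-\theta'|\le x}|\mathbb G_k(\theta)-\mathbb G_k(\theta')|\le Cx^{1/4}+o(1).$$

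*Proof.* Let $g_n$ and $h_n$ be the centred versions of $\sin(\theta_1^\top W_n)$ and $\sin(\theta_2^\top X_n)$. Consider two products of boundedly many such variables, the first with indices at most $n$ and the second with indices at least $n+j$. Their covariance is $O(\gamma^j)$. To see this, truncate the filters in the second product at lag $j/2$, which has a geometrically small effect in $L^1$, and apply (F1).

Put $\xi_n(\theta)=g_{n+k}h_n$. For $j\le2k$, separating $h_0$ from the other factors bounds $\operatorname{cov}\{\xi_0(\theta),\xi_j(\theta')\}$ by $C\gamma^{\min(j,k)}$. For $j>2k$, this covariance is $O(\gamma^{j-k})$. Therefore, uniformly in $k$,

$$|\operatorname{cov}\{\xi_0(\theta),\xi_j(\theta')\}|\le C\gamma^{j/2}. \tag{7}$$

Also $\|\xi_0(\theta)-\xi_0(\theta')\|_2\le C|\theta-\theta'|$. So the increments of $\mathbb H(\theta)=N^{-1/2}\sum_n\{\xi_n(\theta)-\mathbb E\xi_n(\theta)\}$ have variance at most

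$$C\sum_{j\ge0}\min(\gamma^{j/2},|\theta-\theta'|^2)\le C|\theta-\theta'|.$$

For higher moments we use the largest-gap argument, as in Doukhan and Louhichi (1999). A joint cumulant is a polynomial in moments, and it vanishes when the variables split into two independent groups. Hence a joint cumulant of $\xi_{n_1},\dots,\xi_{n_i}$ is $O(\gamma^{(j-k)_+})$, where $j$ is the largest gap between the ordered indices. Summing over the indices, the joint cumulants of $\mathbb H$ of each fixed order $i\ge3$ are

$$O(k^{i-1}N^{1-i/2})=O(N^{-i/7}). \tag{8}$$

For every even $u$, it follows that $\|\mathbb H(\theta)\|_u\le C_u$ and

$$\|\mathbb H(\theta)-\mathbb H(\theta')\|_u\le C_u(|\theta-\theta'|^{1/2}+N^{-1/7}).$$

Take $u\ge8\dim\theta$ and chain over nets of mesh $2^{-j}$, down to mesh $1/N$. Level $j$ contributes at most $C2^{j/8}(2^{-j/2}+N^{-1/7})$ in $L^u$. The oscillation below mesh $1/N$ is $O(N^{-1/2})$ in $L^2$, because the sine is Lipschitz. Summing over all levels, or over those with $2^{-j}\lesssim x$, proves both bounds for $\mathbb H$ in $L^2$.

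The same argument shows that the suprema of the sample means of $g_n$ and $h_n$ are $O(N^{-1/2})$ in $L^2$. Their product is thus negligible, and $\mathbb E\sup|\mathbb G_k-\mathbb H|\to0$. ∎

**⋄ Step 2: long memory survives a bounded transformation.**

Recall that $\psi(x)=T\sin(x/T)$.

**Lemma A.2.** *Fix $C_0$ and $\varrho>\lambda^b$. Let $Z$ be a real function of $(\epsilon_j^*)_{j\ge k}$ with $\|Z\|_r\le C_0$. Let $f\in\mathbb R^m$ satisfy $|f|\le C_0$, put $\eta=|f^\top F^k|$, and suppose that*

$$|f^\top F^{k-i}|\le C_0\varrho^{-i}\eta,\qquad0\le i\le k.$$

*Then, for $|\tau|\le1$,*

$$\big|\operatorname{cov}\{\psi(Z+f^\top X_k),\psi(\tau^\top X_0)\}-f^\top F^k\Omega\tau\big|\le CT^2\lambda^k+\omega(T)\eta,$$

*where $\omega(T)\to0$ as $T\to\infty$, and $\omega$ does not depend on $k$, $Z$, $f$ or the law.*

*Proof.* In this proof, write $e_0$ for $X_0$. Then $X_k=\sum_{i=0}^kF^{k-i}e_i$ by (3). For $i=k,\dots,0$, define

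$$Z_{k+1}=Z,\qquad Z_i=Z_{i+1}+f^\top F^{k-i}e_i,\qquad\Delta_i=\psi(Z_i)-\psi(Z_{i+1}).$$

With $h=\psi(\tau^\top X_0)$, the covariance in the statement equals

$$\operatorname{cov}\{\psi(Z),h\}+\sum_{i=0}^k\operatorname{cov}(\Delta_i,h). \tag{9}$$

The first term is $O(T^2\lambda^k)$ by (F1). We bound the other terms in two ways.

For $i\ge1$, the variable $\Delta_i$ is a function of $(\epsilon_j^*)_{j\ge i-1}$. Since $\psi$ is 1-Lipschitz, $\|\Delta_i\|_r\le C\varrho^{-i}\eta$ and $\|h\|_r\le C$. By (F1), uniformly in $T$,

$$|\operatorname{cov}(\Delta_i,h)|\le C(\lambda^b/\varrho)^i\eta. \tag{10}$$

Next, $|1-\psi'(x)|\le2|x/T|^b$ and $\|Z_i\|_r\le C$. Hölder's inequality, with $1/2=1/r+b/2$, gives

$$\|\Delta_i-f^\top F^{k-i}e_i\|_2\le CT^{-b}\varrho^{-i}\eta,\qquad\|h-\tau^\top X_0\|_2\le CT^{-b}.$$

By (A0), $e_i$ is uncorrelated with $X_0$ for $i\ge1$. Therefore

$$|\operatorname{cov}(\Delta_i,h)-\mathbf 1_{\{i=0\}}f^\top F^k\Omega\tau|\le CT^{-b}\varrho^{-i}\eta. \tag{11}$$

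The lemma follows with $\omega(T)=C\sum_{i\ge0}\varrho^{-i}\min(\lambda^{bi},T^{-b})$, which tends to zero by dominated convergence. ∎

**⋄ Step 3: isolating one multiplier.**

Let $\mu=\mu(B)$ be simple, with $|\mu^\circ|>\varrho>\lambda^b$. Choose eigenvectors, continuous in $B$, with $Fv=\mu v$, $w^\top F=\mu w^\top$ and $w^\top v=1$.

Let $\chi(z)=\sum_{j<m}\chi_jz^j$ be the characteristic polynomial of $F$ divided by $z-\mu$, or by $(z-\mu)(z-\bar\mu)$ if $\mu$ is not real. It has real coefficients, and $\chi(\mu)\ne0$. The matrix $\chi(F)$ equals $\chi(\mu)vw^\top$, plus the conjugate term if $\mu$ is not real.

Let $D=B-B'$ satisfy $|D|\le2$, and let $u\in\mathbb R^d$ be a unit vector. Since $\epsilon_n(B')=\epsilon_n+DX_n$, equation (3) gives

$$\sum_j\chi_ju^\top\epsilon_{k+j}(B')=Z+f^\top X_k,\qquad f^\top=u^\top D\chi(F),$$

where $Z$ is as in Lemma A.2. When $\mu$ is not real, $w$ and $\bar w$ are linearly independent. In both cases, therefore,

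$$|f^\top F^j|\asymp|\mu|^j\,|u^\top Dv|\qquad\text{uniformly in }j\geq 0.$$

So Lemma A.2 applies. Choose a unit vector $\tau$ with $f^\top F^k\Omega\tau\ge c\eta$. Then choose a constant $T\geq 1$ that exceeds the norm of $(\chi_j)$ and satisfies $\omega(T)\le c/2$. The vectors $q_j=\chi_ju/T$ and $\tau/T$ are allowed in (4). Writing $S_k$ for the population version of $\hat S_k$, and maximizing over $u$, we conclude that

$$|(B'-B)v|\le C|\mu|^{-k}\{S_k(B')+\lambda^k\}. \tag{12}$$

**⋄ Step 4: conclusion for $\hat B$.**

Take $k=k_N$. By (F1), $S_k(B)\le C\lambda^k$. By Section A.1 and Lemma A.1, the criterion (5) is $O_{\mathcal P}(1)$ at $B$, and hence at $\hat B$. Using Lemma A.1 again, we get

$$\hat B-B=O_{\mathcal P}(\delta_N),\qquad S_k(\hat B)=O_{\mathcal P}(N^{-1/2}).$$

Since $|B-B^\circ|\le1/\log N$, we have $|\mu|^k\asymp|\mu^\circ|^k$ for $\mu^\circ\neq0$. Together with (12), this gives, for each simple multiplier and each season,

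$$\{\hat B(\nu)-B(\nu)\}v(\nu)=O_{\mathcal P}\{\rho_N(|\mu^\circ|)\}, \tag{13}$$

where $v(\nu)$ is the corresponding eigenvector of $F(\nu)$. In part (ii) these eigenvectors form a basis, which proves the upper bound.

For part (i), let $v=v(1)$ and use the identity

$$\hat F(1)-F(1)=\sum_\nu\hat A(s)\cdots\hat A(\nu+1)\,E\{\hat B(\nu)-B(\nu)\}\,A(\nu-1)\cdots A(1).$$

The vector $A(\nu-1)\cdots A(1)v$ is a bounded multiple of $v(\nu)$. So $\{\hat F(1)-F(1)\}v$ also obeys the bound in (13). If $\hat w$ is the left eigenvector of $\hat F(1)$ for $\mu(\hat B)$, then

$$\{\mu(\hat B)-\mu(B)\}\,\hat w^\top v=\hat w^\top\{\hat F(1)-F(1)\}v .$$

Since $\hat w^\top v\to1$ in probability, the upper bound in (i) follows. ∎

**⋄ Step 5: conclusion for $\bar B$.**

By Lemma A.1, Markov's inequality and a union bound over at most $\log^2N$ lags, the pair $(k_N,B)$ is admissible with probability tending to one, uniformly over $\mathcal P_N$. On this event the selected lag is at most $k_N$. Hence

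$$|\bar B-B|\le2\delta_N\log N,\qquad\hat S_{k_N}(\bar B)\le N^{-1/2}\log^3N .$$

Step 4 now applies with the extra factor $\log^3N$. ∎

### A.3. Lower bounds in Theorems 3.1 and 3.2

We use Le Cam's two-point method. If two laws of the sample are within total variation distance $1/2$, then under one of them any estimator misses its target by at least half the separation, with probability at least $1/4$. Hiding a moment in an unobserved event is a familiar device (Devroye et al., 2016). Here it must cancel every autocovariance exactly while respecting the mixing bound.

**⋄ Step 1: realizing autocovariances by rare bursts.**

**Lemma A.3.** *Let $(R_h)_{h\ge0}$ be $ds\times ds$ matrices, with $R_0$ symmetric. Let $\ell\ge1$ be an integer and $0<\pi_h\le1/\ell$. Suppose that*

$$\Lambda=\sum_h|R_h|^{1/2}(\ell\pi_h)^{-b/2}<\infty .$$

*Then there is a centred, strictly stationary process $U$ with the following properties.*

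*(a) $\mathbb EU_nU_{n-h}^\top=R_h$ for $h\ge1$. The matrix $\operatorname{Var}(U_n)-R_0$ is diagonal, and $|\operatorname{Var}(U_n)|\le C\sum_h|R_h|$.*

*(b) $\|U_n\|_r\le C\Lambda$.*

*(c) $\alpha_U(j)\le C\sum_{h:R_h\ne0}(h+\ell-j)_+\pi_h$.*

*(d) $U$ vanishes on a given interval of $n$ dates with probability at least $1-C(n+\ell)\sum_h\pi_h$.*

*Proof.* To each nonzero entry $R_h(i,i')$, with $i<i'$ if $h=0$, attach an independent copy of the following construction. Mark each integer independently with probability $\pi_h$. Let $\zeta_n$ be an independent random sign if $(n-\ell,n]$ contains a mark, and zero otherwise. The $\zeta_n$ are uncorrelated, with variance $P_h\in[\ell\pi_h/2,\ell\pi_h]$.

Let $\mathbf u_i$ denote the coordinate vectors, and let $U_n$ be the sum over all entries of

$$\{|R_h(i,i')|/P_h\}^{1/2}\big\{\mathbf u_{i'}\zeta_n+\operatorname{sign}(R_h(i,i'))\,\mathbf u_i\zeta_{n-h}\big\}.$$

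Each term has $L^r$ norm at most $2|R_h|^{1/2}P_h^{-b/2}$. This gives convergence and (b). Adding the covariances of the independent terms gives (a), and a union bound over the marks gives (d).

For (c), erase all marks at dates up to $0$. The resulting process is independent of $(U_n)_{n\le0}$. It coincides with $U$ from date $j$ on, unless some copy with lag $h$ has a mark in $(j-h-\ell,0]$. The coefficient $\alpha_U(j)$ is at most twice the probability of that event. ∎

**⋄ Step 2: turning an almost white noise into a white noise.**

Let $G$ be a centred stationary process in $\mathbb R^{ds}$. Suppose that it is the sum of a Gaussian process whose spectral density is bounded below and an independent stationary process, possibly zero. Suppose also that its autocovariances satisfy

$$|\Gamma_h-\mathbf 1_{\{h=0\}}I|\le C\delta\varrho^h .$$

Choose $\vartheta<1$ with $\varrho<\vartheta^b$, an integer $\ell=o(N)$ and a small constant $c_1$. Assume that

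$$\delta\le(c_1\ell/N)^b. \tag{14}$$

Apply Lemma A.3, independently of $G$, with $R_h=\mathbf 1_{\{h=0\}}I-\Gamma_h$ and $\pi_h=c_1\vartheta^h/N$. Then $G+U$ is a white noise whose covariance matrix is diagonal and at least $I/2$ for large $N$. It therefore satisfies (A0) and (A2). With $C$ independent of $c_1$, we also have

$$\|U_n\|_r\le C,\qquad\alpha_U(j)\le\frac CN\sum_{h:\Gamma_h\ne0}(h+\ell-j)_+\vartheta^h. \tag{15}$$

For any parameter near $B^\circ$, compare the samples driven by $G$ and by $G+U$. They differ by the response of (2) to $U$. With probability at least $1-Cc_1$, the process $U$ vanishes on $[-N,N]$. The response to $(U_n)_{n<-N}$ has expected Euclidean norm $O(\gamma^N)$ over the sample.

The sample driven by $G$ has an independent Gaussian component with covariance at least $cI$. A shift by a vector $y$ therefore changes its law by at most $C|y|$ in total variation. Conditioning on $U$, we find that

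$$\text{the two samples are within total variation distance }Cc_1+o(1)\le1/4, \tag{16}$$

provided that $c_1$ is small enough.

**⋄ Step 3: perturbing along one multiplier.**

Fix a season $\nu$ and a multiplier $\mu$ of $B^\circ$. Take a left eigenvector $w$ of $F(\nu)$ for $\mu$, with $\operatorname{Re}w\ne0$, and a nonzero $u\in\mathbb R^d$. Define $B^\delta$ by subtracting $\delta u\operatorname{Re}w^\top$ from $B^\circ(\nu)$.

The solution of (2) with parameter $B^\circ$ and noise $\epsilon^*$ also solves (2) with parameter $B^\delta$, once $\delta u\operatorname{Re}\{w^\top X_n(\nu)\}$ is added to $\epsilon_{ns+\nu}$. Let $L$ be the lag operator in $n$. By (3), $(1-\mu L)w^\top X_n=w^\top e_n$. So the modified noise has the form

$$\{I+\delta H(L)\}\epsilon^*,\qquad H(z)=\sum_{j\ge0}H_jz^j. \tag{17}$$

Here $|H_j|\le C|\mu|^j$ if $\mu\ne0$. In all cases $P(z)H(z)$ is a polynomial, where $P(z)=(1-\mu z)(1-\bar\mu z)$.

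In Steps 4 and 5 we take $\bar\alpha(j)=\lambda^j$ and $\delta=c\rho_N(|\mu|)$, with $c$ small. We construct laws in $\mathcal P_N$, with parameters $B^\circ$ and $B^\delta$, whose samples are within total variation distance $1/2$.

**⋄ Step 4: the case $|\mu|<\lambda^b$.**

Fix $\varrho\in(|\mu|,\lambda^b)$. We first construct a process $Z$ that has the autocovariances $\Gamma_h^Z=O(\varrho^h)$ of $P(L)^{-1}$ applied to a standard white noise, and yet mixes at rate $\lambda^j$.

Apply Lemma A.3 with $\ell=1$, $\pi_h=\lambda^h$ and $R_h=\Gamma_h^Z\mathbf 1_{\{h>h_0\}}$. The series $\Lambda$ converges because $\varrho<\lambda^b$. The resulting process has $r$ moments and mixing coefficients $O(\lambda^j)$.

Its spectral density is uniformly small if $h_0$ is large. Subtracting it from the target spectral density then leaves a positive definite trigonometric polynomial of degree at most $h_0$. Add an independent Gaussian process with this spectral density. That process is $h_0$-dependent, so the sum $Z$ has the required properties.

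For the first law, use $B^\circ$ and $\epsilon^*=P(L)Z$. This noise is white with identity covariance, and it satisfies (A3) for large $K$.

The process $G=\{I+\delta H(L)\}P(L)Z$ is a *finite* filter of $Z$. It therefore also has bounded $r$th moment and mixing coefficients $O(\lambda^j)$. Apply Step 2 with $\vartheta=\lambda$ and $\ell=k_N$. Condition (14) holds for small $c$, and (15) gives

$$\alpha_U(j)\le CN^{-1}\lambda^{j-\ell}\le C\lambda^j .$$

For the second law, use $B^\delta$ and the noise $G+U$, which satisfies (A3) by (F2). By (16) and (17), the two samples are within distance $1/4$.

**⋄ Step 5: the case $|\mu|>\lambda^b$.**

For the first law, use $B^\circ$ and independent standard Gaussian $\epsilon_n^*$. The process (17) need not mix fast enough, so we truncate it at $k=k_N$:

$$G_n=\epsilon_n^*+\delta\sum_{j=0}^kH_j\epsilon_{n-j}^* .$$

By the definition of $\rho_N$, we have $\delta\le Cc(\lambda/|\mu|)^k$. The spectral density of $G$ is bounded below. So (F3) and the Cauchy–Schwarz inequality give, for $j\geq1$,

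$$\alpha_G(j)\le C\sum_{h\ge j}|\Gamma_h|\le C\delta|\mu|^j\mathbf 1_{\{j\le k\}}\le C\lambda^j,$$

where the last inequality uses $|\mu|>\lambda$.

Apply Step 2 with $\varrho=|\mu|$ and $\ell=k$. Since $\Gamma_h=0$ for $h>k$ and $N^{-1}\le C\lambda^{2k}$, inequality (15) yields

$$\alpha_U(j)\le C(2k-j)_+\lambda^{2k}\le C\lambda^j .$$

For the second law, use $B^\delta$ and the noise $G+U$. This law belongs to $\mathcal P_N$.

It remains to compare the two Gaussian samples that $B^\delta$ generates from $G$ and from (17). The latter has the first law. Their spectral densities are bounded below and differ uniformly by $O(\delta|\mu|^k)$. The same holds for their covariance matrices in operator norm, and these matrices have dimension $O(N)$. The Kullback–Leibler divergence is therefore at most $CN\delta^2|\mu|^{2k}\le Cc^2$. For small $c$, Pinsker's inequality and (16) give a total distance of at most $1/2$.

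Steps 4 and 5, applied to a multiplier of smallest modulus, prove the lower bound in Theorem 3.2(ii).

**⋄ Step 6: the perturbation moves the multiplier.**

Let $\mu\ne0$ be simple. Take right and left eigenvectors $v,w$ of $F(1)$ with $w^\top v=1$, real if $\mu$ is real. Put

$$v_\nu=A(\nu-1)\cdots A(1)v,\qquad w_\nu^\top=w^\top A(s)\cdots A(\nu),\qquad w_{s+1}=w .$$

Then $v_\nu$ and $w_\nu$ are eigenvectors of $F(\nu)$, and $w_\nu^\top v_\nu=\mu$. Moreover,

$$w^\top X_{n+1}(1)=\mu w^\top X_n(1)+\sum_\nu w_{\nu+1}^\top E\epsilon_{ns+\nu}.$$

If every $w_{\nu+1}^\top E$ vanished, stationarity would force $w^\top X_n(1)=0$, contradicting $\Omega>0$. So we can choose $\nu$ and $u$ with $w_{\nu+1}^\top Eu\ne0$.

The derivative of $\mu(B)$ when $B(\nu)$ moves in the direction $u\operatorname{Re}w_\nu^\top$ is

$$(w_{\nu+1}^\top Eu)\,\{(\operatorname{Re}w_\nu)^\top v_\nu\}.$$

The last factor is $\mu$ if $\mu$ is real. Otherwise it is $\mu/2$, since $\bar w_\nu^\top v_\nu=0$. Using $w_\nu$ in Step 3, we thus have $|\mu(B^\delta)-\mu|\asymp\delta$. This proves the lower bound in Theorem 3.2(i).

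**⋄ Step 7: lower bounds in Theorem 3.1.**

For (i), take independent standard Gaussian noise. Two parameters at distance $cN^{-1/2}$ then give laws with Kullback–Leibler divergence $O(c^2)$. This proves the lower bound $N^{-1/2}$.

Next let $G$ be the Gaussian process (17), without truncation. It mixes geometrically by (F3). Apply Step 2 with $\ell=\lceil N^{1/(a+1)}\rceil$ and $\delta=(c_1\ell/N)^b$. By (15),

$$\alpha_U(j)\le C\ell^{-a}\vartheta^{(j-\ell)_+}\le Cj^{-a}.$$

So (16) gives the lower bound $\delta\asymp N^{-ab/(a+1)}$.

For (ii), drive the model $B^\circ$ by $G_t=z_t+\delta z_{t-1}$, where the $z_t$ are independent $\mathcal N(0,I_d)$ and $\delta=c\delta_N$. Then $\mathbb EG_tY_{t-1}^\top=\delta I_d$, while the sample second moments fluctuate by $O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(\delta)$. Hence $|\tilde B-B^\circ|\ge c'\delta$ with probability tending to one.

Apply Step 2 to the stacked version of $G$, with $\ell=k_N$. As in Step 5, the noise $G+U$ satisfies (A0), (A2) and (A3). By (16), the same LS error occurs under this noise with probability at least $3/4-o(1)$. ∎

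### A.4. Proof of Theorem 5.1

**⋄ Step 1: the limiting matrices.**

There is $\varrho>\lambda^b$ with $|F^{-i}|\le C\varrho^{-i}$. Condition (6) implies $k\to\infty$ and $k=O(\log N)$. With $e_0=X_0$ as in Lemma A.2, define

$$J=\operatorname{diag}\mathbb E\cos(\epsilon_0/T),\qquad Q=\sum_{i\ge0}F^{-i}\operatorname{cov}\{e_i,\psi(X_0)\},\qquad V=\sum_{j\in\mathbb Z}\Gamma_j^X\otimes\Gamma_j^\epsilon .$$

Here $\Gamma_j^X$ and $\Gamma_j^\epsilon$ are the autocovariances of $\psi(X_n)$ and $\psi(\epsilon_n)$. By (F1), both series converge uniformly in $T$. As $T\to\infty$, we therefore have $J\to I_d$, $Q\to\Omega$ and $V\to\Omega\otimes\operatorname{Var}(\epsilon_0)$. All three are nonsingular for large $T$.

**⋄ Step 2: rate and linearization.**

Let $M$ be the population version of $\hat M$, and let $D=B-B'$ satisfy $|D|\le2$. Applying Lemma A.2 to each entry gives

$$|M(B')-DF^k\Omega|\le CT^2\lambda^k+C\omega(T)|DF^k| .$$

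By Lemma A.1, $\hat M(B)$, and hence $\hat M(\check B)$ and $M(\check B)$, are $O_{\mathbb P}(N^{-1/2})$. For large $T$ it follows that $(\check B-B)F^k=O_{\mathbb P}(N^{-1/2})$. By (6), $\check B$ is consistent.

Now fix $T$, and let $k\to\infty$ and $D\to0$ in (9). For fixed $i$, the vector of increments $\Delta_i$ equals $\operatorname{diag}\{\cos(\epsilon_k/T)\}DF^{k-i}e_i$, up to an $L^1$ error $O(|D|\,|DF^k|)$. By mixing, the cosine factor can be replaced by $J$ in its covariance with $\psi(X_0)$, at a cost $o(|DF^k|)$. The bound (10) allows summation over $i$, so

$$M(B')=JDF^kQ+O(\lambda^k)+o(|DF^k|).$$

Combine this with (6) and the second bound of Lemma A.1. Uniformly over sets on which $N^{1/2}|DF^k|$ is bounded, we obtain

$$N^{1/2}\hat M(B')=N^{1/2}\hat M(B)+N^{1/2}JDF^kQ+o_{\mathbb P}(1).$$

The first two terms on the right cancel at a point with $N^{1/2}DF^k=O_{\mathbb P}(1)$. That point is feasible with probability tending to one. Hence $N^{1/2}\hat M(\check B)=o_{\mathbb P}(1)$, and

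$$N^{1/2}J(\check B-B)F^kQ=N^{1/2}\hat M(B)+o_{\mathbb P}(1). \tag{18}$$

**⋄ Step 3: asymptotic normality.**

We have $N^{1/2}M(B)\to0$. So, up to $o_{\mathbb P}(1)$, the vector $N^{1/2}\operatorname{vec}\hat M(B)$ consists of sums of the type $\mathbb H$ in Lemma A.1. Its summands have lag-$j$ covariance tending to $\Gamma_j^X\otimes\Gamma_j^\epsilon$ as $k\to\infty$. By (7) its variance tends to $V$, and by (8) its higher cumulants tend to zero. It therefore converges in law to $\mathcal N(0,V)$.

Filter truncation and (F1) bound the lag-$j$ autocovariances of $X_{n+k}\psi(X_n)^\top$ by $C\gamma^{(j-k)_+}$. Thus

$$\hat C-\operatorname{cov}\{X_k,\psi(X_0)\}=O_{\mathbb P}\{(k/N)^{1/2}\},$$

and (6) gives $\hat Q:=F^{-k}\hat C\to Q$ in probability.

The same covariance bound and the polynomial rate of $\tilde B$ show that $\hat J$ and the $O(\log N)$ sample autocovariances in $\hat V$ have maximal error $O_{\mathbb P}(N^{-c})$. Hence $\hat J\to J$ and $\hat V\to V$ in probability. With (18), this proves the first assertion.

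**⋄ Step 4: the Wald statistic.**

We have

$$(\hat C^\top\otimes\hat J)^{-1}=\{(F^{-k})^\top\otimes I_d\}(\hat Q^\top\otimes\hat J)^{-1}.$$

Write $R\{(F^{-k})^\top\otimes I_d\}=L_NR_N$, where $L_N$ is invertible and $R_N$ has orthonormal rows. Both matrices are deterministic, and $L_N$ cancels from the statistic.

Along any subsequence on which $R_N$ converges, the statistic converges in law to the standardized quadratic form of a nonsingular $s_0$-dimensional Gaussian vector. Every such limit is $\chi^2_{s_0}$, so the whole sequence converges to this law. ∎
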